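# The Time Cost of Reliability over a Half-Duplex Link with Noisy Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum average time a transmitter must spend on a packet of $k$ nats to deliver it with error probability $\epsilon\le 1/k$, when the feedback channel is noisy and shares time with the forward channel on a predetermined schedule. Both channels are memoryless, with finite input alphabets and log-likelihood ratios that have an exponential moment. With $L=\log(1/\epsilon)$, we prove that the minimum over all interactive codes is $k/C+\kappa L+O(\sqrt{k\log k}+L^2/k)$, where $C$ is the forward capacity and $\kappa$ has a single-letter formula. This determines the slope of the reliability function at capacity. For stop feedback, $\kappa$ is replaced by $1/C+1/\bar D$, where $\bar D$ is the largest divergence between two output laws of the feedback channel. In particular, on a binary-input symmetric feedback channel, ACK/NACK attains the optimal coefficient if and only if $\bar D\le C$. For ACK/NACK codes with equal rounds over a symmetric forward channel, we also identify the dispersion term, which is of order $\sqrt{k\log L}$.

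## I. Introduction

A transmitter running a retransmission protocol keeps each packet until it is convinced that the packet has arrived. When the reverse link is noisy and occupies the same medium, becoming convinced takes time. This paper asks how much time is needed, and whether a one-bit acknowledgment (ACK/NACK) is the best use of it.

Let the packet carry $k$ nats and let the target error probability be $e^{-L}$. A fixed-length code needs $k/C$ channel uses plus a term of order $\sqrt{kL}$ when $1\ll L\ll k$ [2]. With a free and error-free acknowledgment, $(k+L)/C+O(1)$ uses suffice on average [3], [4].

Östman, Devassy, Durisi, and Ström [1] removed both idealizations. They bounded from above the average *service time* of variable-length stop-feedback (VLSF) codes, that is, the time until the transmitter releases the packet, feedback included. They left open a tight converse, the second-order behavior, and the removal of a noiseless flag that announces each new packet.

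*Contributions.* We consider the regular channels of Section II, any schedule fixed in advance, and error probabilities at most $1/k$.

Theorem 1 gives the minimum average service time over all interactive codes, in which both terminals may adapt arbitrarily to what they hear. For $\sqrt{k\log k}\ll L\ll k$, each nat of reliability costs asymptotically $\kappa$ channel uses, with $\kappa$ given in (3). An optimal code needs only one feedback phase. In it, the receiver returns either a signature of its tentative decision or an alarm.

The theorem also gives the cost for stop-feedback codes, and shows that the scheme of [1] is asymptotically optimal among them. Comparing the two costs tells exactly when ACK/NACK is optimal. The optimal interactive code needs no flag when packets are sent back to back.

Theorem 2 treats the codes of [1] over symmetric forward channels. It gives their second-order term throughout the range $\log k\le L=o(k)$.

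*Prior Art.* With free noiseless output feedback, Burnashev [5] found the reliability function, and Yavas [6] recently found the second-order term. For stop feedback, the resulting converse does not match the achievability bounds of [3], [4]. Hayashi and Tan [7] analyzed erasure decoding near capacity, with a converse for the random-coding ensemble.

For noisy stop feedback, Östman [8] gives a finite-blocklength converse. It is a linear program for a given round layout and ACK/NACK detector, and it does not cover other uses of the feedback link.

Draper and Sahai [9] obtained achievable exponents for variable-length codes with noisy feedback. Sahai [11] charged feedback against forward time in a fixed-delay problem on erasure channels. Kim, Lapidoth, and Weissman [12] proved converses for fixed-length codes with active noisy feedback. We know of no matching bounds for the problem considered here.

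Several ingredients are borrowed. Checking a tentative decision through a returned hash comes from [9], [10]. The tension between many signatures and one well-protected alarm is akin to unequal error protection [13]. Noise operators were used for converses, in a different way, in [14]. Nested logarithms occur in achievability bounds for sparse noiseless feedback [15].

*Notation.* Logarithms are natural, and bars mark the feedback channel. Boldface denotes sequences. Densities extend to sequences by products, and log-likelihood ratios by sums. We write $D(\cdot\|\cdot)$ for relative entropy and $\Phi$ for the standard normal distribution function. The letter $c$ denotes positive constants that may change between occurrences. Unless stated otherwise, constants depend only on the two channels.

## II. System Model

The forward channel has laws $P_x$ with densities $p(y|x)$, and the feedback channel has laws $\bar P_a$ with densities $\bar p(\bar y|a)$. The channels are memoryless and mutually independent, with capacities $C$ and $\bar C$.

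We call a channel *regular* if its input alphabet is finite, its capacity is positive, its densities are strictly positive, and, for some $\zeta>0$,

$$
\int p(y|x)^{1+\zeta}\,p(y|x')^{-\zeta}\,dy<\infty\qquad\text{for all }x,x'. \tag{1}
$$

Examples are the nontrivial discrete memoryless channels with positive entries and the binary-input additive white Gaussian noise (bi-AWGN) channel.

Let $Q$, with density $q$, be the capacity-achieving output law of the forward channel. Put $\imath(x;y)=\log\frac{p(y|x)}{q(y)}$ and $d(x)=D(P_x\|Q)\le C$.

### A. Definition of the Codes

**Definition 1.** An $(N,M,\epsilon)$ *interactive code* for a message $W$ uniform on $\{1,\dots,M\}$ consists of the following.

- A deterministic schedule that assigns each slot $t=1,2,\dots$ to one of the two channels. The forward and feedback outputs in the first $t$ slots are $Y^t$ and $\bar Y^t$.
- Common randomness $U$, independent of $W$.
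- Encoders $X_t=f_t(U,W,\bar Y^{t-1})$ for forward slots and $\bar X_t=\bar f_t(U,Y^{t-1})$ for feedback slots.
- A service time $\tau$, which is a stopping time of $\sigma(U,W,\bar Y^t)$ with $\mathbb E[\tau]\le N$.
- An estimate $\widehat W=g_\tau(U,Y^\tau)$, possibly an erasure, with $\mathbb P[\widehat W\ne W]\le\epsilon$.

Private randomness can be included in $U$. The decoder's knowledge of $\tau$ is the flag assumed in [1].

A *stop-feedback code* is an interactive code in which $f_t$ does not depend on the feedback and $\tau$ is a stopping time of $\sigma(U,\bar Y^t)$.

A *VLSF code*, as in [1], is a stop-feedback code with at most $\ell_{\rm m}$ rounds, each made of $n$ forward and $n_{\rm f}$ feedback slots. The receiver sends a fixed NACK word until it irrevocably declares a message, and a fixed ACK word from then on. The transmitter applies a fixed test to the feedback of each round, and stops at the first detected ACK or after round $\ell_{\rm m}$. Stopping before a declaration is an error. If $\nu\ge1$ rounds are used, then $\tau=(n+n_{\rm f})\nu$. A NACK is misread with probability $p_{\rm cs}$ and an ACK with probability $p_{\rm sc}$.

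Throughout, $k=\log M$ and $L=\log(1/\epsilon)$. The infima of $N$ over the three classes, with all design parameters free, are denoted by

$$
N^\star\le N^\star_{\rm stop}\le N^\star_{\rm VLSF}.
$$

## III. Main Results

For an input distribution $\pi$ on the feedback channel, let $\bar I(\pi)$ be the mutual information, and define

$$
\bar J(\pi)=\max_b\sum_a\pi(a)D(\bar P_a\|\bar P_b),\qquad \bar D=\max_{a,b}D(\bar P_a\|\bar P_b). \tag{2}
$$

The function $\bar J$ is continuous and positive, and $\bar J\ge\bar I$. With $C_\star=\max\{C,\bar C\}$, set

$$
\kappa=\frac1{C_\star}+\min_\pi\frac{1-\bar I(\pi)/C_\star}{\bar J(\pi)},\qquad
\kappa_{\rm s}=\frac1C+\frac1{\bar D}. \tag{3}
$$

Choosing a point mass for $\pi$ shows that $\kappa\le\kappa_{\rm s}$. If $\bar C\ge C$, then $\kappa=1/\bar C$.

**Theorem 1.** *Let both channels be regular. As $k\to\infty$, uniformly over $0<\epsilon\le1/k$,*

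$$
N^\star=\frac kC+\kappa L+O\Big(\sqrt{k\log k}+\frac{L^2}{k}\Big). \tag{4}
$$

*The same expansion holds for $N^\star_{\rm stop}$ and $N^\star_{\rm VLSF}$, with $\kappa_{\rm s}$ in place of $\kappa$.*

*Proof:* See Appendices A and B. ∎

The formula reflects two ways of releasing a packet wrongly. In the first, the receiver holds a wrong message and nothing looks unusual to either terminal. A redundant forward slot gives $C$ nats of protection against this event, and a feedback slot carrying a signature drawn from $\pi$ gives $\bar I(\pi)$ nats. In the second, the receiver raises an alarm and the transmitter misses it. Near capacity only feedback slots help here, each by $\bar J(\pi)$ nats. The constant $\kappa$ is the least time that buys one nat of protection against both events.

Let $E(R)$ be the supremum of the $E$ for which $(N,\lceil e^{NR}\rceil,e^{-NE})$ interactive codes exist for all large $N$.

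**Corollary 1.** *For regular channels, as $R\uparrow C$,*

$$
E(R)=\frac1\kappa\Big(1-\frac RC\Big)+O\big((C-R)^2\big).
$$

*Proof:* By (4), $E$ is achievable if $\kappa E+cE^2/R<1-R/C$. Conversely, an achievable $E$ and all smaller positive values satisfy $\kappa E-cE^2/R\le1-R/C$. For $R$ near $C$, this first forces $E<\kappa R/(2c)$, and then $E=O(C-R)$. The claim follows. ∎

**Corollary 2.** *For regular channels, $\kappa=\kappa_{\rm s}$ if and only if*

$$
\bar I(\pi)/C+\bar J(\pi)/\bar D\le1\qquad\text{for all }\pi. \tag{5}
$$

*If the feedback channel is binary-input and output-symmetric, (5) is equivalent to $\bar D\le C$.*

*Proof:* Both $\kappa=\kappa_{\rm s}$ and (5) imply $\bar C<C$. In that case, each says that the minimum in (3) equals $1/\bar D$.

In the binary case, take $\pi=(1-s,s)$ with $s\le1/2$. Then $\bar J(\pi)=(1-s)\bar D$, so (5) reads $\bar I(\pi)\le sC$. Finally, $\bar I(\pi)/s\le\bar D$, with equality in the limit $s\to0$. ∎

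When $L=O(\sqrt{k\log k})$, the remainder in (4) hides the second-order term. For VLSF codes we can resolve it.

**Theorem 2.** *Let both channels be regular. Suppose that the law of $\imath(x;Y)$ under $Y\sim P_x$ is the same for all $x$, and let $V$ be its variance. If $k\to\infty$ and $\log k\le L=o(k)$, then*

$$
N^\star_{\rm VLSF}=\frac kC+(1+o(1))\left[\sqrt{\frac{2Vk\log L}{C^3}}+\kappa_{\rm s}L\right]. \tag{6}
$$

*Proof:* See Appendix C. ∎

A fixed-length code has second-order term $\sqrt{2VkL/C^3}$ [2]. Thus noisy ACK/NACK with equal rounds does not eliminate dispersion. It replaces $\log(1/\epsilon)$ by $\log\log(1/\epsilon)$ under the square root.

## IV. The bi-AWGN Scenario

Let both links be bi-AWGN channels, with forward SNR $0$ dB as in [1] and feedback SNR $\rho_{\rm f}$. Then $C\approx0.337$ nats and $\bar D=2\rho_{\rm f}$. There are three regimes.

| Feedback SNR | An asymptotically optimal design | Cost per nat |
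|---|---|---|
| $\rho_{\rm f}\le C/2$ (about $-7.7$ dB) | forward error detection and ACK/NACK | $\kappa=\kappa_{\rm s}$ |
| $C/2<\rho_{\rm f}<1$ | error detection shared between forward redundancy and a signature | $1/C<\kappa<\kappa_{\rm s}$ |
| $\rho_{\rm f}\ge1$ | error detection by the signature alone | $\kappa=1/\bar C$ |

With both links at $0$ dB, $\kappa\approx2.97$ and $\kappa_{\rm s}\approx3.47$ channel uses per nat. More generally, identical regular channels in the two directions give $\kappa=1/C$. This is the coefficient that [3], [4] achieve with a free and error-free acknowledgment.

## V. Conclusion

For regular channels on a predetermined half-duplex schedule, we have determined the time cost of reliability near capacity, both for arbitrary interaction and for stop feedback. The two costs coincide exactly under condition (5).

The results are asymptotic and do not replace numerical bounds such as those of [1], [8] for very short packets. We have not determined $E(R)$ beyond first order at capacity, nor the second-order term of interactive codes for $L=O(\sqrt{k\log k})$.

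Some regularity assumption is necessary. On a forward erasure channel, for example, undetected errors can be excluded for free, and ACK/NACK achieves $1/\bar D$ in place of $\kappa_{\rm s}$.

## Appendix A: Achievability in Theorem 1

We use the following fact here and in Appendix B.

**(F)** Consider $O(m)$ martingale differences whose conditional laws belong to a fixed finite family, each member having a finite moment generating function near zero. For large $m$, their sum is $O(\sqrt{m\log m})$ in absolute value, except with probability $m^{-2}$.

This is the Chernoff bound with parameter $\sqrt{(\log m)/m}$. By (1), it applies to the centered log-likelihood ratio of any output law against any mixture of output laws.

Let $S_j$ be the information density of $j$ i.i.d. capacity-achieving forward symbols. Since $\mathbb E[e^{-S_1/2}]<1$,

$$
\mathbb P[S_j<\gamma]\le e^{\gamma/2-cj}. \tag{7}
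$$

Put $m=k+L$ and $r=c\sqrt{m\log m}$, with a sufficiently large constant.

### A. Interactive Codes

If $\bar C\ge C$, let $\pi$ achieve $\bar C$ and set $\beta=1/\bar C$. Otherwise, let $\pi$ attain the minimum in (3) and set $\beta=1/\bar J(\pi)$. Omitting the argument $\pi$, we have in both cases

$$
\beta\bar I\le1\le\beta\bar J,\qquad \kappa=\beta+(1-\beta\bar I)/C.
$$

Let $b$ attain the maximum defining $\bar J$, and let $\bar q$ be the output density induced by $\pi$. Set

$$
\gamma=k+(1-\beta\bar I)L+2r,\qquad n=\lceil(\gamma+r)/C\rceil,\qquad n_{\rm f}=\lceil\beta(L+2r)\rceil .
$$

For each message $w$, the common randomness supplies an i.i.d. capacity-achieving codeword $\mathbf c(w)$ of length $n$ and a signature $\bar{\mathbf c}(w)\sim\pi^{n_{\rm f}}$. All of these are independent. The code runs as follows.

1. The transmitter sends $\mathbf c(W)$.
2. The receiver takes the smallest $w$ with $\imath(\mathbf c(w);\mathbf Y)\ge\gamma$ as its tentative decision and returns $\bar{\mathbf c}(w)$. If there is no such $w$, it returns the alarm $\mathbf b=(b,\dots,b)$.
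3. The transmitter stops, which makes the tentative decision final, if
$$
\log\frac{\bar p(\bar{\mathbf Y}|\bar{\mathbf c}(W))}{\bar q(\bar{\mathbf Y})}\ge\beta\bar IL-r
\quad\text{and}\quad
\log\frac{\bar p(\bar{\mathbf Y}|\bar{\mathbf c}(W))}{\bar p(\bar{\mathbf Y}|\mathbf b)}\ge L+r. \tag{8}
$$
4. Otherwise, it resends $W$ with a fixed-length code of error probability at most $\epsilon/2$, and then stops. By threshold decoding and (7), a length $O(m)$ suffices.

A wrong tentative decision has probability at most $e^{k-\gamma}$. Given this event, $\bar{\mathbf Y}$ has density $\bar q$ and is independent of $\bar{\mathbf c}(W)$. By Markov's inequality, the first test in (8) then passes with probability at most $e^{-\beta\bar IL+r}$. The product of the two bounds is $e^{-L-r}$.

Likewise, an alarm passes the second test with probability at most $e^{-L-r}$. The total error probability is thus at most $2e^{-L-r}+\epsilon/2\le\epsilon$.

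The information density of the true codeword has mean at least $\gamma+r$. When the true signature is returned, both statistics in (8) have means at least $r$ above their thresholds. By (F), Step 4 is therefore reached with probability $O(m^{-2})$. Hence

$$
\mathbb E[\tau]\le n+n_{\rm f}+O(1)=k/C+\kappa L+O(r).
$$

This proves the upper bound in (4), because $r=O(\sqrt{k\log k}+L^2/k)$.

*Removing the flag.* Suppose that packets are sent back to back with independent codebooks, and that the receiver is not told $\tau$. Precede Step 4 by $n$ copies of a letter $x_0$ with $P_{x_0}\ne Q$. This adds $O(1)$ to the average service time.

The $n$ outputs after the feedback phase are then i.i.d. $P_{x_0}$ if the transmitter continues, and i.i.d. $Q$ if it has moved to the next packet. The receiver waits for these outputs and distinguishes the two cases with error probability at most $e^{-cn}$. If $L/k$ is small enough, a packet that starts in synchronism is delivered correctly and ends in synchronism with probability at least $1-\epsilon$.

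### B. VLSF Codes

We use the scheme of [1]. The codewords are i.i.d., and the receiver declares a message in the first round in which its information density reaches $\gamma$. If $p_{\rm sc}\le1/2$, then for every integer $\nu_0\ge1$,

$$
\begin{aligned}
\mathbb P[\widehat W\ne W]&\le\ell_{\rm m}p_{\rm cs}+e^{k-\gamma}+\mathbb P[S_{n\ell_{\rm m}}<\gamma],\\
\mathbb E[\nu]&\le\nu_0+\sum_{i=\nu_0}^{\ell_{\rm m}-1}\mathbb P[S_{in}<\gamma]+2p_{\rm sc}.
\end{aligned}\tag{9}
$$

The three error terms account for a misread NACK, a crossing by a wrong codeword (by Ville's inequality), and the absence of a crossing. The term $2p_{\rm sc}$ bounds the mean number of rounds after the declaration.

Let the ACK and NACK words repeat letters $a$ and $b$ with $D(\bar P_a\|\bar P_b)=\bar D$. Take $n_{\rm f}=\lceil(L+2r)/\bar D\rceil$, and detect an ACK when the log-likelihood ratio is at least $L+r$. Then $p_{\rm cs}\le e^{-L-r}$ and $p_{\rm sc}\le m^{-2}$.

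Take $\gamma=k+L+r$, $n=\lceil(\gamma+r)/C\rceil$, $\nu_0=1$, and let $\ell_{\rm m}$ be a large constant. By (7), (9), and (F), the error probability is at most $\epsilon$ and $\mathbb E[\nu]=1+O(m^{-2})$. The average service time is $k/C+\kappa_{\rm s}L+O(r)$. ∎

## Appendix B: Converse in Theorem 1

We resample about $L$ of the forward outputs. On typical outcomes, this changes likelihoods only by a factor $e^{O(L^2/k+\log k)}$, yet it makes decoding impossible. The transmitter must then almost never stop on time. We bound from below, in two ways, the probability that it nevertheless does.

### A. Preliminaries

Fix a code and an integer $T$. Let both encoders run through slot $T$ regardless of $\tau$, and write $\mathbf X,\mathbf Y,\bar{\mathbf Y}$ for the resulting sequences. Define

$$
G(\mathbf y)=\prod_t\bar p\big(\bar y_t\,\big|\,\bar f_t(u,y^{t-1})\big),
$$

where the product is over feedback slots and the dependence on $(u,\bar{\mathbf y})$ is suppressed. With $\mathbf x=\mathbf x(u,w,\bar{\mathbf y})$, the law of $(U,W,\mathbf Y,\bar{\mathbf Y})$ is

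$$
e^{\imath(\mathbf x;\mathbf y)-k}\,G(\mathbf y)\,P_U(du)\,Q(d\mathbf y)\,d\bar{\mathbf y}. \tag{10}
$$

Correct decoding by time $T$ requires $w$ to be one of the $T+1$ values $g_t(u,y^t)$, $0\le t\le T$. Since $\int G\,d\bar{\mathbf y}=1$, we obtain a bound of Verdú–Han type [16]:

$$
\mathbb P[\tau\le T,\ \widehat W=W,\ \imath(\mathbf X;\mathbf Y)\le k-v]\le(T+1)e^{-v}. \tag{11}
$$

*Auxiliary feedback laws.* Put $\lambda=1/C_\star$ and $\mu=\kappa-\lambda\ge0$. For each letter $b$, (3) gives

$$
\Psi_b(\pi):=\lambda\bar I(\pi)+\mu\sum_a\pi(a)D(\bar P_a\|\bar P_b)\le1\qquad\text{for all }\pi .
$$

Let $\pi_b$ maximize $\Psi_b$, and let $\bar Q_b$, with density $\bar q_b$, be its output law. We claim that

$$
\lambda D(\bar P_a\|\bar Q_b)+\mu D(\bar P_a\|\bar P_b)\le1\qquad\text{for all }a,b. \tag{12}
$$

Indeed, mix $\pi_b$ with the point mass at $a$, giving the latter weight $s$, and call the new output law $\bar Q^{(s)}$. The new mutual information is at least $(1-s)\bar I(\pi_b)+sD(\bar P_a\|\bar Q^{(s)})$. Maximality of $\pi_b$ then gives (12) with $\bar Q^{(s)}$ in place of $\bar Q_b$. Let $s\to0$ and use lower semicontinuity.

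For a forward output sequence $\mathbf z$, define

$$
H(\mathbf z)=\prod_t\bar q_{\bar f_t(u,z^{t-1})}(\bar y_t).
$$

Like $G$, this is a probability density in $\bar{\mathbf y}$.

*Resampling.* Let $\mathcal Y_0=\{y:\max_x|\imath(x;y)|\le b_0\}$ and

$$
h(x)=P_x(\mathcal Y_0)-\frac{1}{Q(\mathcal Y_0)}\Big(\int_{\mathcal Y_0}\sqrt{p(y|x)q(y)}\,dy\Big)^2 .
$$

By Cauchy–Schwarz, $h(x)\ge0$. As $b_0\to\infty$, $h(x)$ has a positive limit whenever $d(x)>0$. We can therefore fix $b_0$ and $\alpha>0$ such that $h(x)\ge\alpha d(x)$ for all $x$.

The kernel $K_\theta$ replaces a point of $\mathcal Y_0$, with probability $\theta$, by a fresh sample from $Q(\cdot\,|\mathcal Y_0)$. It leaves all other points unchanged, and acts independently on the coordinates of a sequence. It is reversible with respect to $Q$, and $K_\theta K_\theta=K_{2\theta-\theta^2}$.

Let $p_\theta$ be the forward channel followed by $K_\theta$, and put $\jmath_\theta(x;y)=\log\frac{p_\theta(y|x)}{p(y|x)}$. The ratio $p_\theta/p$ lies in $[1-\theta,\,1+\theta e^{2b_0}]$, so

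$$
|\jmath_\theta|\le c\theta\qquad\text{for }\theta\le1/2. \tag{13}
$$

For a parameter $\delta$, extend $\mathbb P$ by drawing $\mathbf Z\sim K_\delta(\mathbf Y,\cdot)$. Neither terminal sees $\mathbf Z$. Define

$$
A=\imath(\mathbf X;\mathbf Y)-k+\log\frac{G(\mathbf Y)}{H(\mathbf Z)},\qquad B=\log\frac{G(\mathbf Y)}{G(\mathbf Z)} .
$$

These variables measure the protection against the two error events described after Theorem 1.

### B. The Key Lemma

**Lemma 1.** *For every $c_1\ge1$, there are positive constants $c_0,c_2,c_3$ with the following property. Let $k$ be large, $\log k\le L\le c_0k$, and $T\le4k/C$. Put*

$$
\delta=c_3L/k,\qquad \Delta=c_2(L^2/k+\log k),\qquad \mathcal G=\{\tau\le T,\ \imath(\mathbf X;\mathbf Y)\le k+c_1L\}.
$$

*Every interactive code with error probability at most $e^{-L}$ satisfies*

$$
\mathbb P[\mathcal G,\ \min\{A,B\}\le L-\Delta]=O(1/k). \tag{14}
$$

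*If it is a stop-feedback code, then also*

$$
\mathbb P[\tau\le T,\ \imath(\mathbf X;\mathbf Y)\le k+L-\Delta]=O(1/k). \tag{15}
$$

*Proof:* Take $c_3=(3+c_1)/\alpha$ and $c_0\le1/(4c_3)$. Put $\delta'=2\delta-\delta^2$, so that $\delta\le\delta'\le1/2$. Let $\mathcal T$ be the part of $\mathcal G$ on which

$$
\sum_td(X_t)\ge k/2\qquad\text{and}\qquad \jmath_\theta(\mathbf X;\mathbf Y)\le\log k\quad\text{for }\theta\in\{\delta,\delta'\}.
$$

This event is determined by $(U,W,\mathbf Y,\bar{\mathbf Y})$.

By (11), $\epsilon\le1/k$, and (F), the first condition fails on $\mathcal G$ with probability $O(1/k)$. The same holds for the second, because $e^{\jmath_\theta(\mathbf X;\mathbf Y)}$ has mean one. Thus

$$
\mathbb P\big[\mathcal G\setminus(\mathcal T\cap\{\widehat W=W\})\big]=O(1/k). \tag{16}
$$

*Step 1: after resampling, $\mathcal T$ is rare.* Fix $\theta\in\{\delta,\delta'\}$. Let $\mathbb P_\theta$ describe the experiment in which $Y_t\sim P_{X_t}$, $Z_t\sim K_\theta(Y_t,\cdot)$, and the receiver is given $Z_t$ instead of $Y_t$. Conditionally on the past and on $X_t=x$,

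$$
\mathbb E_\theta\big[e^{(\imath(x;Z_t)-\imath(x;Y_t))/2}\big]=1-\theta h(x)\le e^{-\alpha\theta d(x)}.
$$

Consequently,

$$
\mathbb E_\theta\exp\Big\{\tfrac12\big(\imath(\mathbf X;\mathbf Z)-\imath(\mathbf X;\mathbf Y)\big)+\alpha\theta\sum_td(X_t)\Big\}\le1 .
$$

On $\mathcal T\cap\{\imath(\mathbf X;\mathbf Z)>k-L\}$, the exponent is at least $-(1+c_1)L/2+\alpha c_3L/2=L$. That event therefore has probability at most $\epsilon$.

By the Chernoff bound, more than $2\theta T+L$ outputs are resampled with probability at most $e^{(e-1)\theta T-2\theta T-L}\le\epsilon$.

On the rest of $\mathcal T$, we have $\tau\le T$ and $\imath(\mathbf X;\mathbf Z)\le k-L$. By (13), we also have

$$
\jmath_\theta(\mathbf X;\mathbf Z)\le s:=\log k+c\theta(2\theta T+L)=O(L^2/k+\log k).
$$

Under $\mathbb P_\theta$, the variables $(U,W,\mathbf Z,\bar{\mathbf Y})$ describe the original code run over the channel $p_\theta$. Their likelihood ratio with respect to the code run over $p$ is $e^{\jmath_\theta(\mathbf X;\mathbf Z)}$. By (11), the rest of $\mathcal T$ has probability at most

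$$
e^s\,\mathbb P[\tau\le T,\ \imath(\mathbf X;\mathbf Y)\le k-L]\le e^s(T+2)\epsilon .
$$

Adding the three contributions and choosing $c_2$ large gives

$$
\mathbb P_\theta[\mathcal T]\le\frac{e^{-(L-\Delta)}}{k^2(T+1)^2},\qquad\theta\in\{\delta,\delta'\}. \tag{17}
$$

*Step 2: the variable $B$.* The laws $\mathbb P$ and $\mathbb P_\delta$ differ only in the feedback factor, so $d\mathbb P/d\mathbb P_\delta=e^B$. Therefore

$$
\mathbb P[\mathcal T,\ B\le L-\Delta]\le e^{L-\Delta}\,\mathbb P_\delta[\mathcal T]\le1/k .
$$

*Step 3: the variable $A$.* Let $\mathcal S=\mathcal T\cap\{\widehat W=W\}\cap\{A\le L-\Delta\}$. For fixed $(u,\bar{\mathbf y})$, put

$$
\phi(\mathbf y,\mathbf z)=\sum_we^{\imath(\mathbf x(u,w,\bar{\mathbf y});\mathbf y)-k}\,\mathbb 1_{\mathcal S}(u,w,\mathbf y,\mathbf z,\bar{\mathbf y}).
$$

At most $T+1$ terms are nonzero, because $\mathcal S$ requires correct decoding. The condition on $A$ then gives

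$$
\phi(\mathbf y,\mathbf z)\,G(\mathbf y)\le(T+1)\,e^{L-\Delta}H(\mathbf z). \tag{18}
$$

Write $\langle\cdot\rangle$ for the average over $\mathbf y\sim K_\delta(\mathbf z,\cdot)$, and let $d\omega=P_U(du)\,Q(d\mathbf z)\,d\bar{\mathbf y}$. By (10) and reversibility,

$$
\mathbb P[\mathcal S]=\int\langle\phi G\rangle\,d\omega .
$$

Now realize $K_{\delta'}$ as two steps $\mathbf y\to\mathbf z\to\mathbf y'$ of $K_\delta$, with the receiver seeing $\mathbf y'$. Reversibility gives

$$
Q(d\mathbf y)K_\delta(\mathbf y,d\mathbf z)K_\delta(\mathbf z,d\mathbf y')=Q(d\mathbf z)K_\delta(\mathbf z,d\mathbf y)K_\delta(\mathbf z,d\mathbf y').
$$

Since $\mathcal S\subseteq\mathcal T$, it follows that

$$
\begin{aligned}
\mathbb P_{\delta'}[\mathcal T]&\ge\int\langle\phi\rangle\langle G\rangle\,d\omega\ \ge\ \int\big\langle\sqrt{\phi G}\big\rangle^2d\omega\\
&\ge\frac{e^{-(L-\Delta)}}{T+1}\int\frac{\langle\phi G\rangle^2}{H}\,d\omega\ \ge\ \frac{e^{-(L-\Delta)}}{T+1}\,\mathbb P[\mathcal S]^2 .
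\end{aligned}\tag{19}
$$

The second inequality is Cauchy–Schwarz, and the third uses (18). The fourth is Cauchy–Schwarz together with $\int H\,d\omega=1$.

Comparing (19) with (17) gives $\mathbb P[\mathcal S]\le1/k$. With (16) and Step 2, this proves (14).

*Step 4: stop feedback.* Here $\mathbf x$ does not depend on $\bar{\mathbf y}$. The events $\mathcal T$ and $\{\widehat W=W\}$ depend on $\bar{\mathbf y}$ only through $\tau=\tau(u,\bar{\mathbf y})$. We may thus integrate $\bar{\mathbf y}$ out of (10) and keep only $t=\tau\in\{0,\dots,T\}$, with counting measure. The factor $G$ becomes

$$
G(\mathbf y)=\mathbb P[\tau=t\mid U=u,\mathbf Y=\mathbf y]\le1 .
$$

Repeat Step 3 with $H=1/(T+1)$, replacing the condition on $A$ by $\imath(\mathbf X;\mathbf Y)-k\le L-\Delta$. Then (18) and (19) hold with $(T+1)^2$ in place of $T+1$. Again $\mathbb P[\mathcal S]\le1/k$ by (17). The event in (15) is contained in $\mathcal G$, so (16) completes the proof. ∎

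### C. Completion of the Converse

We may assume that $L/k$ is below any fixed positive constant, since otherwise $k/C+\kappa_{\rm s}L=O(L^2/k)$. We may also assume that $N\le k/C+\kappa_{\rm s}L$.

Take $T=\lfloor N+\sqrt k\rfloor\le4k/C$. Markov's inequality gives

$$
\mathbb P[\tau\le T]\ge\frac{\sqrt k}{N+\sqrt k}\ge\frac c{\sqrt k}. \tag{20}
$$

Consider

$$
\Sigma=\frac{\imath(\mathbf X;\mathbf Y)}C+\lambda\log\frac{G(\mathbf Y)}{H(\mathbf Z)}+\mu B,
$$

which is a sum over the $T$ slots. Condition on $U$, $W$, and the past, including past values of $Z$. A forward slot contributes a term of mean $d(X_t)/C\le1$. A feedback slot contributes a term whose mean is the left side of (12), with $a=\bar f_t(U,Y^{t-1})$ and $b=\bar f_t(U,Z^{t-1})$.

By (F) and (11), outside an event of probability $O(1/k)$, the event $\tau\le T$ implies

$$
\Sigma\le T+r,\qquad k-2\log k\le\imath(\mathbf X;\mathbf Y)\le CT+r, \tag{21}
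$$

where now $r=O(\sqrt{k\log k})$. By (20), such outcomes exist. Hence $N\ge k/C-O(\sqrt{k\log k})$, which settles the case $L\le\sqrt{k\log k}$.

For larger $L$, these outcomes lie in $\mathcal G$ for a constant $c_1$ depending only on the channels. By (14) and (20), one of them also satisfies $A,B>L-\Delta$. For that outcome,

$$
T+r\ge\Sigma=\frac kC+\Big(\frac1C-\lambda\Big)\big(\imath(\mathbf X;\mathbf Y)-k\big)+\lambda A+\mu B\ge\frac kC-\frac{2\log k}C+\kappa(L-\Delta).
$$

This is the lower bound in (4).

For a stop-feedback code, use $\Sigma=\imath(\mathbf X;\mathbf Y)/C+B/\bar D$ instead. Its increments also have conditional mean at most one. By (14), (15), and (20), some outcome satisfies (21) and has both $\imath(\mathbf X;\mathbf Y)-k$ and $B$ above $L-\Delta$. Thus $T+r\ge k/C+\kappa_{\rm s}(L-\Delta)$. ∎

## Appendix C: Proof of Theorem 2

We have $V>0$, since $\imath(x;Y)$ has mean $C>0$ while $\mathbb E[e^{-\imath(x;Y)}]=1$. Put

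$$
\sigma=\sqrt{Vk/C^3},\qquad \Gamma=\sigma\sqrt{2\log L}+\kappa_{\rm s}L .
$$

If $L/\sqrt{k\log k}\to\infty$, then (6) follows from Theorem 1. Passing to subsequences, we may assume $L=O(\sqrt{k\log k})$. Then $\Gamma=\Theta(\sqrt{k\log L})$ and $\Delta=O(\log k)$. Fix a small $\eta>0$, on which the constants below may depend.

By the symmetry assumption, the information density $S_j$ of the first $j$ forward symbols is the same random walk for every code. Cramér's theorem on normal tail approximation [17, Sec. XVI.7] gives

$$
\mathbb P[S_j\le C(j-\sigma z)]=(1+o(1))\,\Phi(-z), \tag{22}
$$

uniformly for $j=k/C+O(\sqrt{k\log k})$ and $0\le z=O(\sqrt{\log k})$.

### A. Achievability

Let $L'=L+2\log k$ and $n_{\rm f}=\lceil(1+\eta)L'/\bar D\rceil$. Use the ACK/NACK words of Appendix A with threshold $L'$. Then $p_{\rm cs}\le e^{-L'}$ and $p_{\rm sc}\le e^{-cL}$. In (9), take

$$
\gamma=k+L',\qquad\nu_0=\lceil\sqrt k/L\rceil,\qquad n=\Big\lceil\frac{\gamma/C+\sigma\sqrt{2\log L}}{\nu_0}\Big\rceil,\qquad\ell_{\rm m}=2\nu_0 .
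$$

The error probability is at most $(2\nu_0+1)e^{-L'}+e^{-ck}\le\epsilon$.

We have $c\sqrt k\log k\le n=O(L\sqrt k)$. By (22), the term $i=\nu_0$ in (9) is at most $1/L$. By the Chernoff bound, each later term is at most $e^{-cn^2/k}\le e^{-c\log^2k}$. Thus $\mathbb E[\nu]\le\nu_0+O(1/L)$. Since $\nu_0n_{\rm f}\le n_{\rm f}+O(\sqrt k)$,

$$
N\le k/C+(1+\eta)\Gamma+O(\sqrt k).
$$

### B. Converse

Consider a VLSF code with $N=(n+n_{\rm f})\mathbb E[\nu]\le k/C+\Gamma$.

*Step 1: locating the stopping time.* Apply (11) with $v=k/8$ to the first $\lfloor3k/(4Cn)\rfloor$ rounds, which occupy $O(k^2)$ slots. By Chebyshev's inequality, $\mathbb P[n\nu\le3k/(4C)]\to0$. The bound on $N$ then forces $n_{\rm f}\le n$.

Put $n_0=(k+L-\Delta)/C$. For every multiple $j\le2k/C$ of $n$, (15) now gives

$$
\mathbb P[n\nu\le j]\le\mathbb P[S_j>Cn_0]+O(1/k). \tag{23}
$$

By Chebyshev's inequality, for $0<v\le n_0$,

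$$
\mathbb P[n\nu\le n_0-v]=O(k/v^2+1/k). \tag{24}
$$

Integrating yields $\mathbb E[(n_0-n\nu)^+]=O(\sqrt k)$, and so

$$
N\ge n_0+\mathbb E[(n\nu-n_0)^+]+n_{\rm f}\,\mathbb E[\nu]-O(\sqrt k). \tag{25}
$$

For large $k$, it follows that $\mathbb E|n\nu-n_0|\le2\Gamma$ and $n_{\rm f}\mathbb E[\nu]\le2\Gamma$. Therefore

$$
\mathbb P[\,|n\nu-n_0|\le4\Gamma\,]\ge\tfrac12,\qquad n\ge c\,n_{\rm f}\,k/\Gamma . \tag{26}
$$

*Step 2: the feedback length.* For every $j\le n_0+4\Gamma$,

$$
\mathbb P[S_j\le k-3L]\ge L^{-O(1)}. \tag{27}
$$

For $j\ge(k-3L)/C$, this follows from (22). For smaller $j$, the probability is at least $\inf_i\mathbb P[S_i\le iC]>0$.

If $n\ell_{\rm m}\le n_0+4\Gamma$, then (11) would bound the probability in (27), at $j=n\ell_{\rm m}$, by $2\epsilon$. This is a contradiction. Hence $n\ell_{\rm m}>n_0+4\Gamma\ge n$, and in particular $\ell_{\rm m}\ge2$.

Next, apply (11) to the code truncated after one round. A declaration in round one with $S_n\le k-3L$ has probability at most $2\epsilon$. By (27), a NACK is sent in round one with probability at least $L^{-O(1)}$. Misreading it causes an error, so

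$$
p_{\rm cs}\le e^{-L}L^{O(1)} .
$$

The window in (26) contains the ends of at most $1+8\Gamma/n=O(\log L)$ rounds, none of which is round $\ell_{\rm m}$. The transmitter stops in each of them with probability at most $\max\{1-p_{\rm sc},p_{\rm cs}\}$. Thus $1-p_{\rm sc}\ge c/\log L$.

Let $\Lambda$ be the log-likelihood ratio of ACK against NACK. A change of measure gives

$$
1-p_{\rm sc}\le e^{(1-\eta)L}p_{\rm cs}+\mathbb P_{\rm ACK}[\Lambda>(1-\eta)L].
$$

Under ACK, $\Lambda$ has mean at most $n_{\rm f}\bar D$ and variance $O(n_{\rm f})$. If $n_{\rm f}\bar D\le(1-2\eta)L$, the right side is $O(1/L)$, a contradiction. Together with (26), this shows that

$$
n_{\rm f}\ge(1-2\eta)L/\bar D,\qquad n\ge c\,\sigma L/\sqrt{\log L}. \tag{28}
$$

*Step 3: the overshoot.* Let $z=\sqrt{2(1-\eta)\log L}$, and let $j\ge0$ be the largest multiple of $n$ not exceeding $n_0+\sigma z$.

If $j\le n_0-\sigma z$, then (24) shows that $n\nu\ge j+n>n_0+\sigma z$ with probability $1-o(1)$.

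If $j>n_0-\sigma z$, then (22) and (23) give $\mathbb P[n\nu\ge j+n]\ge L^{-1+\eta-o(1)}$. By (28),

$$
\mathbb E[(n\nu-n_0)^+]\ge(n-\sigma z)\,L^{-1+\eta-o(1)}\ge\sigma z .
$$

In both cases, $\mathbb E[(n\nu-n_0)^+]\ge(1-o(1))\sigma z$. Substituting this bound, (28), and $\mathbb E[\nu]\ge1$ into (25) gives

$$
N\ge k/C+(1-2\eta-o(1))\,\Gamma .
$$

Letting $\eta\to0$ in the two bounds proves (6). ∎
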